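# Halfspaces on a Grid Can Be Separated with Cube-Root Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Feldman showed that margin complexity governs, up to a polynomial, the cost of locally private learning when all questions about labels are fixed in advance. Their main example is the class of halfspaces, whose margin complexity is known to be exponential in the dimension. We ask what it actually is. In particular, are halfspaces as hard as parities, whose margin complexity is the square root of the domain size?

We show that on an integer grid $X$ of any fixed dimension $d\ge4$, the margin complexity of halfspaces is $\Theta(|X|^{1/3})$. As the side of the grid grows, the exponent tends to $1/3$ uniformly in $d$. The upper bound comes from an explicit kernel and extends to every domain with a small difference set. We also make the Daniely–Feldman equivalence tight: for every class $C$ closed under negation, the number of users needed is the square of the margin complexity, up to a factor $\log|C|$. Halfspaces on the grid therefore take $\tilde\Theta(|X|^{2/3})$ users. On the Boolean cube $O(1.8^d)$ users suffice, whereas a fully non-interactive algorithm needs $2^d/\mathrm{poly}(d)$, which is optimal.

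## 1 Overview

In local differential privacy (LDP) [KLNRS11], each of $n$ users holds one example and sends a randomized message about it to a server. We study distribution-independent PAC learning in this model. The examples are $(x,f(x))$, where $x$ is drawn from an unknown distribution on a finite domain $X$ and $f$ belongs to a known class $C$.

Daniely and Feldman [DF19] introduced *label-non-adaptive* algorithms. These choose every label-dependent query before seeing any answer, but may ask about unlabeled points adaptively. For classes closed under negation, they proved that the number of users needed lies between $\Omega(\mathsf{MC}(C)^{2/3})$ and $\mathrm{poly}(\mathsf{MC}(C))$. Here $\mathsf{MC}(C)$ is the margin complexity: the inverse of the best margin that any kernel achieves for all of $C$. Halfspaces on $\{0,1\}^d$ have margin complexity $2^{\Omega(d)}$, so they need exponentially many users.

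This leaves open whether such an algorithm gains anything from the target being a halfspace. Every class satisfies $\mathsf{MC}(C)\le\sqrt{|X|}$, by the embedding that gives each point its own coordinate. For parities nothing better is possible [For02]. For halfspaces, the best upper bound we know of is $O_d(|X|^{1/2-1/(2d)}\log|X|)$, whose exponent tends to the trivial one as $d$ grows. What is the best kernel for halfspaces, and how many users does it save?

### 1.1 Our results

Let $\mathrm{HS}(X)$ denote the halfspaces on a finite set $X\subset\mathbb R^d$. Write $\mathrm{HS}_{N,d}$ when $X=\{0,\dots,N-1\}^d$. Our main result is that on grids the exponent stays at one third.

**Theorem 1.1.** For all $N\ge2$ and $d\ge4$,
$$\frac{N^{d/3}}{11\,d^{3/4}}\;\le\;\mathsf{MC}(\mathrm{HS}_{N,d})\;\le\;3\big(1+\sqrt2\,(N-1)\big)^{d/3}\;\le\;3\cdot2^{d/6}N^{d/3}.$$
Moreover, every finite $X\subset\mathbb R^d$ satisfies $\mathsf{MC}(\mathrm{HS}(X))\le3\,(|X|\cdot|X-X|)^{1/6}$.

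A polynomial equivalence does not preserve exponents, so to draw conclusions about learning we sharpen both directions of [DF19].

**Theorem 1.2.** Let $C$ be closed under negation, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2)$. The least number $n$ of users with which a label-non-adaptive $\varepsilon$-LDP algorithm learns $C$ with error $\alpha$ satisfies
$$\Omega\!\left(\frac{\mathsf{MC}(C)^2}{\varepsilon^2}\right)\le n\le O\!\left(\frac{\mathsf{MC}(C)^2\log|C|}{\alpha^2\varepsilon^2}\right).$$

On the Boolean cube these theorems give an exponential saving over $2^d$. Our last result shows that the entire saving is due to the adaptive queries on unlabeled points.

**Theorem 1.3.** For $\varepsilon\in(0,1]$, every non-interactive $\varepsilon$-LDP algorithm that learns halfspaces on $\{0,1\}^d$ with error $1/5$ needs $\Omega\big(2^d/(d^{7/2}\varepsilon^2)\big)$ users.

**Techniques:** The upper bound in Theorem 1.1 replaces the distance of a point from the separating hyperplane by its *rank*, meaning its position when $X$ is sorted along the normal vector $u$. Many points can be extremely close to the hyperplane, but only about $2m$ can have rank within $m$ of it. The rank of $x$ counts the points $x'$ with $\langle u,x-x'\rangle\ge0$. It is therefore a linear function of the indicator vector of the set $x-X$, which does not depend on $u$.

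On a grid of fixed dimension, this gives margin $\Omega(m/|X|)$ on all but $O(m)$ points. The remaining points can be memorized at margin $\Omega(m^{-1/2})$. The two margins balance at $m=|X|^{2/3}$.

For the lower bounds we read an embedding directly from the randomizers of a protocol, which avoids the loss incurred by passing through statistical queries. We test this embedding on the points of a thin random slab. The learner of Theorem 1.2 runs exponential weights on a convex objective in which the label enters linearly.

**Corollaries:** By Sauer's lemma, $\log|\mathrm{HS}_{N,d}|=O(d^2\log N)$. Theorems 1.1 and 1.2 thus give the following.

**Corollary 1.4.** Fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1]$. The label-non-adaptive sample complexity of $\mathrm{HS}_{N,d}$ is

- $\tilde\Theta(|X|^{2/3})$ for every fixed $d\ge4$;
- $|X|^{2/3+o(1)}$ as $N\to\infty$, uniformly in $d\ge4$;
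- between $\Omega(1.58^d)$ and $O(1.8^d)$ on the Boolean cube.

Our proofs also apply to short messages (Section 5). A non-interactive algorithm that learns halfspaces on $\{0,1\}^d$ from polynomially many users needs $d-O(\log d)$ bits from each, so the examples can hardly be compressed at all.

### 1.2 Related work

Margin complexity is within a constant factor of inverse communication discrepancy [LS09]. Exponential lower bounds for halfspaces go back to Goldmann, Håstad and Razborov [GHR92] and Sherstov [She08]. Sherstov [She21] gives an explicit construction with discrepancy $2^{-\Omega(d)}$. Hatami, Hosseini and Lovett [HHL22] proved polynomial lower bounds in constant dimension. Ahmed, Cheung, Hatami and Sareen [ACHS24] place the worst case for $n$ points and $n$ halfplanes between $\tilde\Omega(n^{1/6})$ and $\tilde O(n^{1/4})$. None of these works determines an exponent.

The upper bound quoted in the overview follows, as in [ACHS24], from Matoušek's discrepancy theorem [Mat95] and the relation between hereditary discrepancy and the $\gamma_2$ norm [MNT20]. Theorem 1.1 improves its exponent on grids in every dimension $d\ge4$.

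Dagan and Feldman [DaF20] first separated non-interactive from label-non-adaptive learning, using large-margin halfspaces. Theorem 1.3 uses their idea of matching moments separately for each label. What is new there is the optimal exponent.

Edmonds, Nikolov and Ullman [ENU20] and Edmonds, Nikolov and Pitassi [ENP22] characterize non-interactive *agnostic* learning by the approximate $\gamma_2$ norm, and Theorem 1.2 is an analogue of their result. Their upper bound [ENP22, Theorem 1] implies that every class can be learned non-interactively with $O(|X|\log|C|/(\alpha\varepsilon)^2)$ users. Hence Theorem 1.3 is tight up to $\mathrm{poly}(d)$.

Several ingredients are borrowed. Giving exceptional points their own coordinates is standard in the analysis of the Perceptron [FS99]. The kernel of overlapping boxes appears in [RR07]. Fourier analysis of random ranges is classical in geometric discrepancy [BC87]. Interpolation at squares follows Špalek [Špa08]. Our divergence bound and vector randomizer are variants of those in [DJW13]. Splitting a gradient into a fixed labeled part and an adaptive unlabeled part is the idea of [DF19].

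## 2 Preliminaries

**Local differential privacy:** Let $Z=X\times\{\pm1\}$. A randomizer $R$ maps $z\in Z$ to a message $o$ from a finite set with probability $R(o|z)$. It is $\varepsilon$-private if $R(o|z)\le e^\varepsilon R(o|z')$ for all $o,z,z'$.

An algorithm draws a public random seed $r$ and then queries $n$ users in turn. As in the bounds of [DF19], each user is queried once. A user's randomizer may depend on $r$ and on earlier messages. The output is a function of the *transcript*, which consists of $r$ and all messages. The algorithm is $\varepsilon$-LDP if all its randomizers are $\varepsilon$-private.

An algorithm is *label-non-adaptive* if $r$ alone determines a set $I_r$ of users together with their randomizers $R_{r,i}$, and the randomizers of all other users ignore the label. It is *non-interactive* if $I_r$ always contains every user.

**PAC learning and margin complexity:** An algorithm learns $C\subseteq\{\pm1\}^X$ with error $\alpha$ if the following holds for all $f\in C$ and all distributions $D$ on $X$. Given i.i.d. examples $(x,f(x))$ with $x\sim D$, with probability at least $2/3$ it outputs $h:X\to\{\pm1\}$ with $\Pr_D[h\ne f]\le\alpha$.

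The margin complexity $\mathsf{MC}(C)$ is the least $M$ for which there are vectors $\Psi(x)$ and $w_f$ in the unit ball of a Hilbert space such that
$$f(x)\langle w_f,\Psi(x)\rangle\ge1/M\qquad\text{for all }x\in X,\ f\in C.$$
Since $X$ is finite, the space may be taken finite-dimensional. A halfspace on $X$ is a function $\mathrm{sign}(\langle u,x\rangle-\theta)$ whose argument does not vanish on $X$. We set $\mathrm{sign}(0)=0$.

## 3 Lower bounds for algorithms with limited interaction

Say that an algorithm *distinguishes* two distributions on $Z$ if its transcripts under them are at total variation distance at least $1/3$. A learner must distinguish any two valid inputs for which no hypothesis is acceptable for both.

**Lemma 3.1.** Consider a label-non-adaptive $\varepsilon$-LDP algorithm with $n$ users, and let $\kappa=\sqrt n\,(e^\varepsilon-1)$. There is a map $H$ from $Z$ to a Hilbert space, with $\|H(z)\|\le\kappa$ for all $z$, such that
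$$\|\mathbb E_PH-\mathbb E_{P'}H\|\ge1/3$$
whenever the algorithm distinguishes $P$ from $P'$ and these have the same marginal on $X$. For a non-interactive algorithm, the condition on marginals can be dropped.

*Proof.* For $i\in I_r$ let $q_{r,i}(o)=\min_zR_{r,i}(o|z)$. By privacy, messages with $q_{r,i}(o)=0$ are never sent, and we discard them. Define
$$H(z)_{r,i,o}=\frac{R_{r,i}(o|z)-q_{r,i}(o)}{\sqrt{q_{r,i}(o)}},\qquad\text{with norm }\|v\|^2=\mathbb E_r\sum_{i\in I_r}\sum_ov_{r,i,o}^2 .$$
The numerator lies in $[0,(e^\varepsilon-1)q_{r,i}(o)]$, and $\sum_oq_{r,i}(o)\le1$. Hence $\|H(z)\|\le\kappa$.

Apply the chain rule to the KL divergence between the two transcripts. Every user holds a fresh example, so a user outside $I_r$ contributes zero when the marginals agree. A user $i\in I_r$ has message laws $p,p'$ that do not depend on earlier messages. This user contributes
$$\mathrm{KL}(p\|p')\le\sum_o\frac{(p(o)-p'(o))^2}{p'(o)}\le\sum_o\frac{(p(o)-p'(o))^2}{q_{r,i}(o)}.$$
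The total divergence is therefore at most $\|\mathbb E_PH-\mathbb E_{P'}H\|^2$. Pinsker's inequality completes the proof. ∎

*Proof of the lower bound in Theorem 1.2.* Let $\Psi(x)=(H(x,1)-H(x,-1))/(2\kappa)$, which has norm at most one. Fix $f\in C$. For any $D$, no hypothesis has error below $1/2$ for both $f$ and $-f$. Lemma 3.1 therefore gives
$$\|\mathbb E_D[f(x)\Psi(x)]\|\ge1/(6\kappa).$$
Thus the point $v$ of least norm in the convex hull of $\{f(x)\Psi(x):x\in X\}$ has $\|v\|\ge1/(6\kappa)$. By minimality, $\langle v,f(x)\Psi(x)\rangle\ge\|v\|^2$ for every $x$. Taking $w_f=v/\|v\|$ shows that
$$\mathsf{MC}(C)\le6\kappa.\tag{1}$$
Since $e^\varepsilon-1\le2\varepsilon$, the bound follows. ∎

### 3.1 Application to the grid

Let $X=\{0,\dots,N-1\}^d$ and $T=4N\sqrt d$. Draw $a\sim\mathcal N(0,I_d)$ and, independently, $\theta$ uniform on $[-T,T]$. Put
$$\lambda_x=\langle a,x\rangle-\theta .$$
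Each $\lambda_x$ has density at most $1/(2T)$ everywhere. On $[-1,1]$ its density is at least $0.99/(2T)$, because $T-1$ is at least three standard deviations of $\langle a,x\rangle$.

For a compactly supported step function $g:\mathbb R\to\mathbb R$, let $\hat g(t)=\int g(s)e^{-its}\,ds$ and
$$\Lambda(g)=e^3\|g\|_2^2+\int_0^d|\hat g(t)|^2\min\{N,1+3/t\}^d\,dt .$$

**Lemma 3.2.** If $h$ maps $X$ into the unit ball of a Hilbert space, then
$$\mathbb E\Big\|\sum_{x\in X}g(\lambda_x)h(x)\Big\|^2\le\frac{\Lambda(g)\,|X|}{2T}.$$

*Proof.* It suffices to prove the bound for arbitrary real-valued $h$ with $\sum_xh(x)^2$ in place of $|X|$, and then sum over coordinates. Extend the integral over $\theta$ to all of $\mathbb R$, apply Plancherel's theorem, and average over $a$. This bounds the left side by
$$\frac1{2T}\cdot\frac1{2\pi}\int_{\mathbb R}|\hat g(t)|^2\sum_{x,x'}h(x)h(x')\,e^{-t^2\|x-x'\|^2/2}\,dt .$$
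We have $\sum_{j\in\mathbb Z}e^{-t^2j^2/2}\le1+\sqrt{2\pi}/|t|$. So the symmetric nonnegative matrix in the inner sum has row sums, and hence operator norm, at most $\min\{N,1+3/|t|\}^d$.

For $|t|\ge d$ this is at most $e^3$, and Plancherel's theorem gives the first term of $\Lambda(g)$. Since $|\hat g|$ is even, the range $|t|\le d$ contributes at most the second term. ∎

*Proof of the lower bound in Theorem 1.1.* Let $\delta=N^{1-d/3}/d\le1$ and $g(s)=\mathrm{sign}(s)\mathbf 1[|s|\le\delta]$. Then $\|g\|_2^2=2\delta$. Since $\int g=0$, we also have $|\hat g(t)|\le|t|\delta^2$.

For $0<t\le d$ we have $1+3/t\le2d/t$. Using $d\ge4$,
$$\Lambda(g)\le2e^3\delta+\delta^4N^{d-4}\int_0^\infty t^2\min\{N,2d/t\}^4\,dt=2e^3\delta+\tfrac{32}3\,\delta^4d^3N^{d-3}\le52\,\delta .$$

Let $\Psi$ achieve margin $1/M$ for all halfspaces. Almost surely $f(x)=\mathrm{sign}(\lambda_x)$ is a halfspace, and then
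$$\frac1M\sum_x|g(\lambda_x)|\le\Big\langle w_f,\sum_xg(\lambda_x)\Psi(x)\Big\rangle\le\Big\|\sum_xg(\lambda_x)\Psi(x)\Big\| .$$
The left side has expectation at least $0.99\,\delta|X|/(MT)$. By Lemma 3.2, the right side has expectation at most $\sqrt{26\,\delta|X|/T}$. Therefore
$$M^2\ge\frac{0.98\,\delta|X|}{26\,T}\ge\frac{N^{2d/3}}{121\,d^{3/2}} .\qquad∎$$

### 3.2 Application to non-interactive learning on the cube

In the preceding proof $g$ had to agree in sign with the target, so its first moment could not vanish. Against a non-interactive algorithm the two inputs may have different marginals, and this lets us cancel many moments.

**Lemma 3.3.** There is a step function $g_0$ supported on $[0,42d^2]$ such that $g_0=1$ on $[0,1)$, $\|g_0\|_1\le2.2$, $\|g_0\|_2^2\le2.5$, and $\int g_0\,p=0$ for every polynomial $p$ of degree at most $d$.

*Proof.* Lagrange interpolation at the nodes $1$ and $41j^2$, $j=1,\dots,d$, gives coefficients such that
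$$p(0)=c_0\,p(1)+\sum_{j=1}^dc_j\,p(41j^2)\qquad\text{whenever }\deg p\le d.$$
For $j\ge1$,
$$|c_j|=\frac1{41j^2-1}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{41j^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac1{20j^2}.$$
Hence $\sum_{j\ge1}|c_j|\le0.1$, and taking $p=1$ shows that $|c_0|\le1.1$. Set
$$g_0=\mathbf 1_{[0,1)}-c_0\mathbf 1_{[1,2)}-\sum_{j=1}^dc_j\mathbf 1_{[41j^2,\,41j^2+1)} .$$
The norm bounds follow. For orthogonality, apply the interpolation identity to $p(s+\cdot)$ and integrate over $s\in[0,1)$. ∎

*Proof of Theorem 1.3.* Use the random $\lambda_x$ above with $N=2$. Let
$$\delta=\frac1{42d^2(d+3)},\qquad g(s)=g_0(s/\delta),\qquad V=\frac{\delta\,2^d}{2T}=\Theta\big(2^d/d^{7/2}\big).$$
The function $g$ is supported on $[0,1/(d+3)]$ and is orthogonal to polynomials of degree at most $d$. Taylor's theorem gives $|\hat g(t)|\le2.2\,\delta\,(|t|/(d+3))^d$. Since $1+3/t\le(d+3)/t$ for $0<t\le d$,
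$$\Lambda(g)\le2.5e^3\delta+d\,(2.2\delta)^2\le52\,\delta .$$
The reflected function $s\mapsto g(\delta-s)$ has the same value of $\Lambda$.

*The two inputs.* Split $g=g^+-g^-$ into its positive and negative parts. Define measures on $Z$ by
$$\begin{aligned}\mu_0(x,1)&=g^+(\lambda_x),&\qquad\mu_0(x,-1)&=g^-(\delta-\lambda_x),\\ \mu_1(x,1)&=g^-(\lambda_x),&\mu_1(x,-1)&=g^+(\delta-\lambda_x).\end{aligned}$$
The function $g^+$ vanishes below $0$, and $g^-$ vanishes below $\delta$. So almost surely $\mu_0$ is labeled by the halfspace $\mathrm{sign}(\lambda_x)$ and $\mu_1$ by the halfspace $\mathrm{sign}(\lambda_x-\delta)$.

Let $m_0,m_1$ be their total masses, and let $S=\{x:0<\lambda_x<\delta\}$. For $x\in S$ we have $\mu_0(x,1)=\mu_1(x,-1)=1$. The density bounds give
$$\mathbb E|S|\ge0.99V,\qquad\mathbb E[m_0+m_1]\le4.4V.$$

*What the algorithm sees.* Take $H$ and $\kappa$ from Lemma 3.1. Let $\sigma=\mu_0-\mu_1$ and
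$$W=\Big\|\sum_z\sigma(z)H(z)\Big\|+\kappa\Big|\sum_z\sigma(z)\Big| .$$
Note that $\sigma(x,1)=g(\lambda_x)$ and $\sigma(x,-1)=-g(\delta-\lambda_x)$. Split both sums by label and apply Lemma 3.2 to the four parts. This gives $\mathbb EW\le4\kappa\sqrt{52V}\le30\kappa\sqrt V$.

We claim that almost surely
$$|S|\le\frac{m_0+m_1}5+3W.\tag{2}$$
Suppose $|S|>(m_0+m_1)/5$, since otherwise there is nothing to prove. Then $m_0,m_1\ge|S|>0$, and $P_b=\mu_b/m_b$ is a valid input for $b=0,1$. On each point of $S$, any hypothesis errs for one of the two inputs. Its errors thus satisfy $m_0\,\mathrm{err}_0+m_1\,\mathrm{err}_1\ge|S|$, so they cannot both be at most $1/5$. The algorithm must therefore distinguish $P_0$ from $P_1$, and
$$\frac{|S|}3\le m_0\,\|\mathbb E_{P_0}H-\mathbb E_{P_1}H\|=\Big\|\sum_z\sigma(z)H(z)-(m_0-m_1)\,\mathbb E_{P_1}H\Big\|\le W .$$

This proves (2). Taking expectations gives $0.11V\le90\kappa\sqrt V$, that is,
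$$\kappa^2=\Omega\big(2^d/d^{7/2}\big).\tag{3}$$
The theorem follows from $\kappa^2\le4n\varepsilon^2$. ∎

## 4 A kernel and a learning algorithm for halfspaces

We state the embedding with weights on the difference set, which improve the base of the exponential on small grids.

**Lemma 4.1.** Let $X\subset\mathbb R^d$ be finite and nonempty, and let $\omega:X-X\to(0,\infty)$. Put
$$A=\sum_{s\in X-X}\omega(s),\qquad B=\max_{x\in X}\sum_{x'\in X}\frac1{\omega(x-x')}.$$
Then $\mathsf{MC}(\mathrm{HS}(X))\le3(AB)^{1/6}$.

*Proof.* Define $\Phi(x)\in\mathbb R^{X-X}$ and $\Psi(x)\in\mathbb R^{X-X}\oplus\mathbb R^X$ by
$$\Phi(x)_s=\frac{\mathbf 1[s\in x-X]}{\sqrt{B\,\omega(s)}},\qquad\Psi(x)=\frac1{\sqrt2}\big(\Phi(x),e_x\big),$$
where $e_x$ is a standard basis vector. Both have norm at most one.

Let $f(x)=\mathrm{sign}(\langle u,x\rangle-\theta)$. After a perturbation of $u$ that does not change $f$, the values $\langle u,x\rangle$ are distinct on $X$. List the points as $x_1,\dots,x_{|X|}$ in increasing order of this value. For some $0\le j\le|X|$, the function $f$ is negative exactly on the first $j$ of them. Let
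$$c(s)=\frac12\left(\mathrm{sign}\langle u,s\rangle-\frac{2j-|X|}{|X|}\right),\qquad v_s=\sqrt{B\,\omega(s)}\;c(s).$$
Since $|c(s)|\le1$, we have $\|v\|^2\le AB$. Moreover,
$$\langle v,\Phi(x_i)\rangle=\sum_{x'\in X}c(x_i-x')=\frac{(i-1)-(|X|-i)-(2j-|X|)}2=i-j-\frac12 .$$
So on each side of the hyperplane, $f(x)\langle v,\Phi(x)\rangle$ runs through the values $\frac12,\frac32,\frac52,\dots$ without repetition.

Let $m=(AB)^{1/3}$, which is at least one. The set $E=\{x:f(x)\langle v,\Phi(x)\rangle<m\}$ has at most $2m+1\le3m$ elements. Put
$$w=\Big(\frac vm,\ \sum_{x\in E}f(x)e_x\Big).$$
Both components contribute nonnegatively to $f(x)\langle w,\Psi(x)\rangle$. The first contributes at least $1/\sqrt2$ when $x\notin E$, and the second does when $x\in E$. Finally, $\|w\|^2\le AB/m^2+3m=4m$. The unit vector $w/\|w\|$ therefore has margin at least $1/\sqrt{8m}$. ∎

*Proof of the upper bounds in Theorem 1.1.* Taking $\omega=1$ gives $AB=|X-X|\cdot|X|$. On the grid, take $\omega(s)=(\sqrt2)^{\,|\{i:s_i=0\}|}$. Then
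$$A=(2N-2+\sqrt2)^d,\qquad B=(N-1+1/\sqrt2)^d,\qquad AB=\big(1+\sqrt2\,(N-1)\big)^{2d}.\qquad∎$$

On the Boolean cube, $\langle\Phi(x),\Phi(x')\rangle=(\sqrt2-1)^{\|x-x'\|^2}$. Our kernel is thus the average of a Gaussian kernel and the identity. It gives $\mathsf{MC}(\mathrm{HS}_{2,d})^2\le9(1+\sqrt2)^{2d/3}$, and $(1+\sqrt2)^{2/3}<1.8$.

We now show how to learn from any embedding at a cost quadratic in the inverse margin.

*Proof of the upper bound in Theorem 1.2.* Let $\gamma=1/\mathsf{MC}(C)$, and fix $\Psi(x),w_f\in\mathbb R^k$ achieving margin $\gamma$. By adding a coordinate we may assume that every $\Psi(x)$ is a unit vector. Let $f^*$ be the target.

*The objective.* Consider the convex function
$$F(w)=\mathbb E_{(x,y)}\big[\max\{|\langle w,\Psi(x)\rangle|,\gamma\}-y\langle w,\Psi(x)\rangle\big].$$
The integrand is nonnegative. It vanishes when $y\langle w,\Psi(x)\rangle\ge\gamma$ and is at least $\gamma$ when $y\langle w,\Psi(x)\rangle\le0$. Hence $F(w_{f^*})=0$, and the classifier defined by $w$ has error at most $F(w)/\gamma$, however ties are broken. A subgradient of $F$ at $w$ is
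$$\mathbb E[s_w(x)\Psi(x)]-\mathbb E[y\Psi(x)],\qquad s_w(x)=\mathrm{sign}\langle w,\Psi(x)\rangle\cdot\mathbf 1[|\langle w,\Psi(x)\rangle|>\gamma].$$
The first term does not involve the label, and the second does not involve $w$.

*The randomizer.* Let $\tau=(e^\varepsilon-1)/(e^\varepsilon+1)$. To report a vector $v$ of norm zero or one, a user takes a fresh public vector $G\sim\mathcal N(0,I_k)$ and sends a bit $b\in\{\pm1\}$ with mean $\tau\,\mathrm{sign}\langle G,v\rangle$. This is $\varepsilon$-private. The server decodes the report as $\sqrt{\pi/2}\;bG/\tau$, whose expectation is $v$ by rotational symmetry.

*The algorithm.* Let $J\ge\ln|C|$ be an integer and $\eta=\tau\sqrt{(\ln|C|)/J}\le\tau$. First, $J$ users report $y\Psi(x)$ non-interactively, giving decoded vectors $\xi_1,\dots,\xi_J$. Let $p_1$ be uniform on $C$. For $t=1,\dots,J$:

1. Set $u_t=\sum_fp_t(f)w_f$.
2. Have a new user report $s_{u_t}(x)\Psi(x)$, giving a decoded vector $\zeta_t$.
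3. Set $U_t(f)=\langle\zeta_t-\xi_t,\,u_t-w_f\rangle$ and $p_{t+1}(f)=p_t(f)e^{\eta U_t(f)}/Q_t$, where $Q_t$ is the normalizing constant.

Output the classifier defined by $\bar u=\frac1J\sum_tu_t$. This algorithm is label-non-adaptive.

*Analysis.* Since $p_{J+1}(f^*)\le1$,
$$\eta\sum_tU_t(f^*)\le\ln|C|+\sum_t\ln Q_t.\tag{4}$$
Condition on $(\xi_i,\zeta_i)_{i<t}$. This fixes $p_t$ and $u_t$, and leaves the law of $\xi_t$ unchanged. The conditional mean of $\zeta_t-\xi_t$ is then a subgradient of $F$ at $u_t$. So the conditional mean of $U_t(f^*)$ is at least $F(u_t)$.

Next, $\sum_fp_t(f)U_t(f)=0$. The inequalities $\ln Q\le Q-1$ and $e^s\le1+s+s^2e^{|s|}$ give
$$\ln Q_t\le\eta^2\sum_fp_t(f)\,U_t(f)^2e^{\eta|U_t(f)|}.$$
For each $f$ we have $\|u_t-w_f\|\le2$. Hence $|U_t(f)|\le3(|Y|+|Y'|)/\tau$, where $Y,Y'$ are the components of the two public Gaussian vectors along $u_t-w_f$. Under the conditioning these are independent standard normals. As $\eta\le\tau$, it follows that $\mathbb E\ln Q_t\le c\,\eta^2/\tau^2$ for an absolute constant $c$.

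Taking expectations in (4) and using convexity,
$$\mathbb EF(\bar u)\le\frac{\ln|C|}{\eta J}+\frac{c\,\eta}{\tau^2}=\frac{1+c}\tau\sqrt{\frac{\ln|C|}J}.$$
This is at most $\alpha\gamma/3$ for some $J=O(\log|C|/(\alpha\gamma\varepsilon)^2)$. By Markov's inequality, the error is at most $\alpha$ with probability at least $2/3$. ∎

## 5 Implications for short messages and weak privacy

The algorithm of Section 4 uses one bit per user, so its guarantees also hold under communication constraints. For lower bounds, call a randomizer *$K$-bounded* if $\sum_o\max_zR(o|z)\le K$. A randomizer with $\ell$-bit messages is $2^\ell$-bounded, and an $\varepsilon$-private one is $e^\varepsilon$-bounded.

**Theorem 5.1.** Consider an algorithm with $n$ users whose randomizers are all $K$-bounded.

1. If it is label-non-adaptive and learns a negation-closed class $C$ with error below $1/2$, then $n^2K\ge\mathsf{MC}(C)^2/36$.
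2. If it is non-interactive and learns halfspaces on $\{0,1\}^d$ with error $1/5$, then $n^2K=\Omega(2^d/d^{7/2})$.

*Proof.* Inequalities (1) and (3) used privacy only through the conclusion of Lemma 3.1. We establish that conclusion with $\kappa=n\sqrt K$. Let $\bar q_{r,i}(o)=\max_zR_{r,i}(o|z)$, discard messages for which this is zero, and set
$$H(z)_{r,i,o}=\sqrt{nK}\;\frac{R_{r,i}(o|z)}{\sqrt{\bar q_{r,i}(o)}} .$$
Since $\sum_oR_{r,i}(o|z)^2/\bar q_{r,i}(o)\le1$, we have $\|H(z)\|^2\le n^2K$.

Couple the executions on $P$ and $P'$ one message at a time, using the same seed. As long as they agree, a user outside $I_r$ has the same message law in both. The total variation distance between the transcripts is therefore at most
$$\mathbb E_r\sum_{i\in I_r}\sum_o\big|\mathbb E_PR_{r,i}(o|z)-\mathbb E_{P'}R_{r,i}(o|z)\big| .$$
By Cauchy–Schwarz and $\sum_{i,o}\bar q_{r,i}(o)\le nK$, this is at most $\|\mathbb E_PH-\mathbb E_{P'}H\|$. ∎

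With $\mathrm{poly}(d)$ users, non-interactive learning of halfspaces thus requires $\ell\ge d-O(\log d)$, while a whole example occupies $d+1$ bits. Under local privacy it requires $\varepsilon\ge d\ln2-O(\log d)$.

## 6 Discussion

The square of margin complexity determines the label-non-adaptive sample complexity up to a factor $\log|C|$. For halfspaces, margin complexity is in turn bounded by the additive structure of the domain. On grids this gives the exponent $1/3$.

Our results have two limitations. First, the bounds of Theorem 1.1 differ by a factor $2^{O(d)}$, which matters when $N$ is constant. On the Boolean cube we place the margin complexity between $2^{d/3}/\mathrm{poly}(d)$ and $O(2^{0.424d})$, and the exact exponent remains open. Second, the learner of Theorem 1.2 keeps a weight for every concept and uses one round per unlabeled user. We do not know whether the same number of users suffices with few rounds, or with running time polynomial in $|X|$.
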